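# Sorting by Censoring Time to Prove Consistency of Matched Kaplan–Meier Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Lanners and Engelhard (2026) estimate treatment effects on cure probability and event timing from Kaplan–Meier curves fitted to nearest neighbors. Their main theorem states that the value of such a curve at a horizon, and its integral up to that horizon, are consistent. Their proof quotes the convergence of the Kaplan–Meier estimator, which is the difficult step. We give a short proof from first principles. When subjects are added in decreasing order of censoring time, each changes the Kaplan–Meier estimate by the increment of a sample mean, multiplied by a number in $[0,1]$. Summing these increments bounds the error in finite samples, and the theorem follows. The only probabilistic tools are the variance of a sum and the weak law for the binomial distribution. The printed theorem omits a condition on follow-up and is false without one. We supply such a condition and, for censoring that does not depend on the covariates, determine exactly when the conclusion holds.

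## 1 Introduction

A therapy may change whether a patient relapses within a clinically relevant window, and it may also change how soon a relapse comes. Li et al. (2026) separate these effects by matching. For a given patient they select similar subjects in each treatment arm, fit a Kaplan–Meier curve to each group, and read both effects from the curves. Their Theorem 1 shows that this procedure is consistent.

Without censoring the theorem would be immediate, because the fitted curve would be an average of independent indicators with nearly the right means. With censoring it is a product of dependent ratios, built from subjects whose event and censoring distributions all differ. The usual treatment passes to logarithms or cumulative hazards, controls the random denominators uniformly in time, and transforms back.

In this work we stay with averages. We start from the subjects whose censoring times reach the time of interest, for whom the estimate is a sample proportion. We then add the others, longest follow-up first. Each addition obeys an exact identity with a deterministic denominator.

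Our contributions are to (1) derive from this identity a finite-sample error bound for subjects with unequal distributions; (2) deduce the consistency theorem without citing any result on censored data, allowing atoms, ties and zero survival at the horizon; and (3) identify the follow-up that the theorem requires. The complete proof of the consistency theorem is Section A.1.

## 2 Literature Review

Nearest-neighbor and kernel versions of the estimator of Kaplan and Meier (1958) go back to Beran (1981). Li et al. (2026) prove their theorem through three lemmas. The second says that the fitted curve approaches the average survival curve of the matched group, and it is attributed without further argument to work of Stute from 1993. The strong law of Stute and Wang (1993) rests on a reverse supermartingale and concerns a single i.i.d. sequence with independent censoring. A matched group changes with the sample size, and pooling over covariates can make event and censoring times dependent. Indeed, a pooled Kaplan–Meier curve need not converge to the average curve (Bladt et al., 2026, Section 3.2). This route therefore needs both the strong law and an additional argument.

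**Consistency of Local Kaplan–Meier Estimators.** The closest result with a complete proof that we know is that of Chen (2019). Following Földes and Rejtő (1981), he expands the logarithm of the estimator and reduces the problem to uniform bounds for a distribution function estimate and a regression estimate. He obtains exponential bounds, assuming that event and censoring times have densities that are Hölder in the covariates and that the probability of remaining at risk is bounded below. Dabrowska (1989) gives uniform bounds for kernel weights, and Bladt et al. (2026) adapt them to non-identically distributed samples, a setting also studied by Zhou (1991). Another standard route proves uniform convergence of the cumulative hazard and invokes continuity of the product integral (Gill, 1994; see Goswami, 2026, for a recent use). These arguments give conclusions that are uniform in time. The theorem at hand does not require uniformity, and our proof uses no hazards, series expansions, empirical process bounds or product integration.

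**Representations of the Kaplan–Meier Estimator.** Our identity is a variant of the redistribution to the right of Efron (1967). It is closest to Tichy (2025), who writes the estimator as a sum over subjects by adding them in decreasing order of *observed* time. We order by the latent *censoring* time, which keeps the event times independent after sorting. Treating censoring times as constants is classical (Kaplan and Meier, 1958; Meier, 1975), as is the use of orthogonal increments, which in Gill (1980) are indexed by time. We have not seen the present ordering used to prove consistency. The binomial bound on the matching radius is standard (Devroye et al., 1996).

## 3 Setup and Estimands

We work within one treatment arm. Let $(X_i,T_i,C_i)$, $i=1,\dots,n$, be independent copies of $(X,T,C)$, consisting of covariates, an event time and a censoring time. Both times take values in $[0,\infty]$. We observe $X_i$, $Y_i=\min\{T_i,C_i\}$ and $\delta_i=\mathbb I(T_i\le C_i)$. Li et al. use strict inequalities in $\delta_i$, which matters only if there are atoms; Section A.4 covers their conventions. Write $S(t\mid x)=\Pr(T>t\mid X=x)$.

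The Kaplan–Meier curve of a group of subjects is

$$
\widehat S(t)=\prod_{s\le t}\Big(1-\frac{D(s)}{R(s)}\Big),\qquad D(s)=\#\{i:T_i=s\le C_i\},\quad R(s)=\#\{i:Y_i\ge s\}. \tag{1}
$$

Here $i$ ranges over the group, and the product is over the finitely many $s$ with $D(s)>0$. An empty product equals 1.

Fix a point $x$ and a metric or pseudometric $d$, to which all neighborhoods refer. Let $\widehat S_{Kn}$ be the curve (1) for the $K$ nearest neighbors of $x$, with ties in distance broken by index. For a finite horizon $H$, put

$$
F(S)=S(H),\qquad G(S)=\int_0^H S(t)\,dt .
$$

If $S^{(z)}$ is the survival curve at $x$ in arm $z\in\{0,1\}$, the effects on **cure probability** and on **conditional mean event time** are

$$
\pi(x)=F(S^{(1)})-F(S^{(0)}),\qquad
\Delta(x)=\frac{G(S^{(1)})-HF(S^{(1)})}{1-F(S^{(1)})}-\frac{G(S^{(0)})-HF(S^{(0)})}{1-F(S^{(0)})}. \tag{2}
$$

The estimators $\widehat\pi(x)$ and $\widehat\Delta(x)$ substitute the matched curves into (2).

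### 3.1 Assumptions and Identification

**Assumption 1 (Non-informative censoring).** $T$ and $C$ are independent given $X$.

**Assumption 2 (Follow-up).** There is $\gamma>0$ such that $\Pr(C\ge H\mid X=x')\ge\gamma$ for all $x'$ in a neighborhood of $x$.

Assumption 1 is a standing assumption of Li et al. Assumption 2 holds in their simulations with $\gamma=1/3$, but their theorem states no condition of this kind. Some such condition is unavoidable. If $C\equiv H/2$, the models $T\equiv 3H/4$ and $T\equiv 2H$ satisfy all their stated hypotheses and produce the same data, yet they have different values of both $F$ and $G$. Section 5.2 treats cases in which Assumption 2 fails.

## 4 Methodology

We condition on all covariates and all censoring times, including those hidden by an earlier event. This is a device of the proof and does not alter the estimator. The matched group is then fixed and can be listed in decreasing order of censoring time, while its event times remain independent.

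Now compare the first $j-1$ subjects with the first $j$. Until subject $j$ is censored, neither group has any censoring, so both curves are sample proportions. After that time the two groups have the same risk sets, so both curves are multiplied by the same factor. Adding subject $j$ thus amounts to updating a sample mean and shrinking the update. The update is a centered term of size $1/j$ plus a term of mean size $O(j^{-3/2}+\varepsilon/j)$, where $\varepsilon$ measures the quality of the match. Both are easy to sum.

## 5 Theoretical Results

This section states the results. All proofs appear in the supplementary materials.

### 5.1 Consistency of Matching Estimation

**Theorem 1 (Li et al., 2026, with follow-up made explicit).** Let Assumptions 1 and 2 hold, and let $\Pr(d(X,x)<\eta)>0$ for every $\eta>0$. Suppose that for some $L<\infty$,

$$
|S(t\mid x')-S(t\mid x)|\le L\,d(x',x) \tag{3}
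$$

for all $t\in[0,H]$ and all $x'$ in a neighborhood of $x$. If $K,n\to\infty$ with $K=o(n)$, then

$$
F(\widehat S_{Kn})\xrightarrow{p}F(S(\cdot\mid x)),\qquad G(\widehat S_{Kn})\xrightarrow{p}G(S(\cdot\mid x)). \tag{4}
$$

The Lipschitz hypothesis of Li et al., which concerns all pairs of points near $x$ and a longer time interval, implies (3). The censoring distribution may depend on the covariates in any way compatible with Assumption 2.

**Corollary 1.** Hold the learned metrics fixed, and suppose the hypotheses of Theorem 1 hold in both arms for each metric used. Then $\widehat\pi(x)\xrightarrow{p}\pi(x)$. Also $\widehat\Delta(x)\xrightarrow{p}\Delta(x)$ whenever $\Delta(x)$ is defined, that is, whenever $S^{(0)}(H)<1$ and $S^{(1)}(H)<1$.

### 5.2 Necessary and Sufficient Follow-up

Follow-up may end before $H$ without harm if no further events can occur by $H$. The next result, which is not needed for Theorem 1, covers this case. It is a local version of behavior known for i.i.d. samples (Wang, 1987; Stute and Wang, 1993).

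**Setup.** Suppose there are $\gamma>0$ and a nonincreasing function $g:[0,H]\to[0,1]$ such that

$$
\gamma\, g(t)\le\Pr(C\ge t\mid X=x')\le g(t) \tag{5}
$$

for all $t\in[0,H]$ and all $x'$ near $x$. Assumption 2 is the case $g\equiv1$. If $C$ is independent of $X$, then (5) always holds, with $g(t)=\Pr(C\ge t)$ and $\gamma=1$.

**Theorem 2.** In Theorem 1, replace Assumption 2 by (5). Then (4) holds if and only if

$$
\Pr\big(T\le H,\ g(T)=0\mid X=x\big)=0. \tag{6}
$$

For censoring that does not depend on the covariates, this proves the conclusion of Li et al. in every case in which it is true.

## 6 Conclusion

Sorting by censoring time reduces the consistency of matched Kaplan–Meier estimators to the update formula for a sample mean and a variance calculation. The resulting error bound does not deteriorate as the survival probability approaches zero. It controls the mean error at each time, so it does not replace the uniform exponential bounds available under stronger assumptions. As in the original theorem, the metric is held fixed. The separate results of Li et al. on choosing its weights are not considered here.

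---

# Supplementary Materials

## A MISSING PROOFS

### A.1 Proof of Theorem 1

**Setup.** Consider first $K$ subjects with deterministic censoring times $c_1\ge\dots\ge c_K$ and independent event times $T_1,\dots,T_K$, with survival functions $S_1,\dots,S_K$. Let $\widehat S_j$ be the Kaplan–Meier curve of the first $j$ subjects, and let

$$
A_j(u)=\frac1j\sum_{i=1}^j\mathbb I(T_i>u).
$$

One lemma carries the proof.

**Lemma 1.** Fix $t\ge0$ and suppose that $m=\#\{i:c_i\ge t\}\ge1$. If $S$ is a function with $|S_i(u)-S(u)|\le\varepsilon$ for all $i$ and all $u\in[0,t]$, then

$$
\mathbb E\,|\widehat S_K(t)-S(t)|\le\frac{2}{\sqrt m}+\varepsilon\Big(1+2\log\frac Km\Big).
$$

**Proof of Lemma 1.** For the first $j$ subjects and $s\le c_j$, the factor at $s$ in (1) is $\#\{i\le j:T_i>s\}/\#\{i\le j:T_i\ge s\}$. These factors telescope, so $\widehat S_j=A_j$ on $[0,c_j]$. In particular, $\widehat S_m(t)=A_m(t)$.

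Let $j>m$, so that $c_j<t$. For $s>c_j$, subject $j$ contributes to neither $D(s)$ nor $R(s)$. Hence $\widehat S_j$ and $\widehat S_{j-1}$ have the same factors on $(c_j,t]$. Their product $V_j$ lies in $[0,1]$ and is a function of $T_1,\dots,T_{j-1}$. Since $c_j\le c_{j-1}$, we have $\widehat S_j(t)=V_jA_j(c_j)$ and $\widehat S_{j-1}(t)=V_jA_{j-1}(c_j)$. Subtracting gives

$$
\widehat S_j(t)-\widehat S_{j-1}(t)=\frac{V_j}{j}\big(\mathbb I(T_j>c_j)-A_{j-1}(c_j)\big). \tag{7}
$$

Put $\xi_j=\mathbb I(T_j>c_j)-S_j(c_j)$ and sum (7):

$$
\widehat S_K(t)-S(t)=\big(A_m(t)-S(t)\big)+\sum_{j=m+1}^K\frac{V_j\xi_j}{j}+\sum_{j=m+1}^K\frac{V_j}{j}\big(S_j(c_j)-A_{j-1}(c_j)\big).
$$

We bound the mean absolute value of each of the three terms. An indicator has variance at most $1/4$, so

$$
\mathbb E\,|A_j(u)-S(u)|\le\varepsilon+\frac1{2\sqrt j}\qquad(0\le u\le t). \tag{8}
$$

The first term therefore contributes at most $\varepsilon+1/(2\sqrt m)$.

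The summands of the second term are orthogonal, because $\xi_j$ is centered and independent of $T_1,\dots,T_{j-1}$. Its second moment is thus at most $\frac14\sum_{j>m}j^{-2}\le1/(4m)$, and it contributes at most $1/(2\sqrt m)$.

By (8), the third term contributes at most

$$
\sum_{j=m+1}^K\Big(\frac{2\varepsilon}{j}+\frac1{2j\sqrt{j-1}}\Big)\le2\varepsilon\log\frac Km+\frac1{\sqrt m}.
$$

Here we used $\frac1{2j\sqrt{j-1}}\le\frac1{\sqrt{j-1}}-\frac1{\sqrt j}$, which is the inequality $\sqrt{1-1/j}\le1-1/(2j)$. Adding the three bounds proves the lemma. $\square$

**Proof of the main theorem.** Take $\eta>0$ so small that (3) and Assumption 2 hold on the ball $B=\{x':d(x',x)<\eta\}$, and put $p=\Pr(X\in B)>0$. Let $\mathcal E$ be the event that all $K$ matched subjects have covariates in $B$ and at least $\gamma K/2$ of them have $C_i\ge H$.

The first requirement fails only if fewer than $K$ of the $n$ covariates lie in $B$. Given covariates for which it holds, the matched subjects satisfy $C_i\ge H$ independently, each with probability at least $\gamma$. Since $K/n\to0$ and $K\to\infty$, the weak law of large numbers gives

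$$
\Pr(\mathcal E^c)\le\Pr\big(\mathrm{Bin}(n,p)<K\big)+\Pr\big(\mathrm{Bin}(K,\gamma)<\gamma K/2\big)\longrightarrow0 .
$$

Now condition on all the $X_i$ and $C_i$. This determines $\mathcal E$, the matched group, and its ordering by censoring time, with ties broken by index. By Assumption 1, the $T_i$ are conditionally independent with survival functions $S(\cdot\mid X_i)$. On $\mathcal E$, Lemma 1 applies at every $t\le H$ with $\varepsilon=L\eta$ and $m\ge\gamma K/2$. Off $\mathcal E$ the error is at most 1. Hence

$$
\sup_{t\le H}\mathbb E\,|\widehat S_{Kn}(t)-S(t\mid x)|\le\sqrt{\frac{8}{\gamma K}}+L\eta\Big(1+2\log\frac2\gamma\Big)+\Pr(\mathcal E^c). \tag{9}
$$

Letting $n\to\infty$ and then $\eta\to0$ shows that the left side tends to zero. The mean absolute error of $F(\widehat S_{Kn})$ is at most this supremum. By Fubini's theorem, that of $G(\widehat S_{Kn})$ is at most $H$ times it. Markov's inequality gives (4). $\square$

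### A.2 Proof of Corollary 1

Apply Theorem 1 in each arm. The expressions in (2) are continuous in the values of $F$ and $G$ wherever their denominators are nonzero, so the estimators converge in probability. Under the stated condition the estimated denominators vanish with probability tending to zero, and $\widehat\Delta(x)$ may be defined arbitrarily on that event. $\square$

### A.3 Proof of Theorem 2

**Setup.** Write $S=S(\cdot\mid x)$ and $\widehat S=\widehat S_{Kn}$. The set $J=\{t\in[0,H]:g(t)>0\}$ is an interval containing 0. Put

$$
S_*=\inf_{u\in J}S(u)=\Pr(T\notin J\mid X=x).
$$

The probability in (6) equals $S_*-S(H)$.

**Proof.** We show that

$$
\mathbb E\,\big|\widehat S(t)-\max\{S(t),S_*\}\big|\to0\qquad\text{for each }t\in[0,H]. \tag{10}
$$

This suffices. If $S_*=S(H)$, then (10) and dominated convergence give (4). Otherwise $F(\widehat S)$ converges to $S_*>S(H)$, and (4) fails.

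For $t\in J$, (10) follows from (9) with horizon $t$ and constant $\gamma g(t)$. So let $t\in[0,H]\setminus J$, where the claimed limit is $S_*$, and take any $u\in J$. If $S_*=0$, then $0\le\mathbb E\,\widehat S(t)\le\mathbb E\,\widehat S(u)\to S(u)$, and $S(u)$ can be made arbitrarily small.

Suppose that $S_*>0$. Choose $\eta$ so that (3) and (5) hold on the ball $B$ and $\varepsilon=L\eta<S_*$. Condition on covariates for which the matched group lies in $B$, an event whose probability tends to one. Since $1-\prod_k(1-a_k)\le\sum_k a_k$ for $a_k\in[0,1]$,

$$
0\le\widehat S(u)-\widehat S(t)\le\sum_{i\text{ matched}}\frac{\delta_i\,\mathbb I(u<T_i\le t)}{R(Y_i)} .
$$

Given $T_i=s\in(u,t]$, we have $\delta_i=1$ with probability at most $g(s)$, which is zero unless $s\in J$. For $s\in J$, the other matched subjects are at risk at $s$ independently of each other and of subject $i$. Each is at risk with probability at least $q=\gamma g(s)(S_*-\varepsilon)$. Moreover,

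$$
\mathbb E\,\frac1{1+\mathrm{Bin}(K-1,q)}=\frac{1-(1-q)^K}{Kq}\le\frac1{Kq}.
$$

The $i$th summand therefore has conditional mean at most $1/(K\gamma(S_*-\varepsilon))$. By (3), the event $\{T_i\in J,\ T_i>u\}$ has probability at most $S(u)-S_*+2\varepsilon$. Summing over $i$ gives

$$
\mathbb E\big[\widehat S(u)-\widehat S(t)\mid X_1,\dots,X_n\big]\le\frac{S(u)-S_*+2\varepsilon}{\gamma(S_*-\varepsilon)} .
$$

Let $n\to\infty$ and then $\eta\to0$, and use (10) at $u$. We obtain

$$
\limsup_{n\to\infty}\mathbb E\,|\widehat S(t)-S_*|\le\big(S(u)-S_*\big)\Big(1+\frac1{\gamma S_*}\Big).
$$

The infimum of the right side over $u\in J$ is zero, which proves (10). $\square$

### A.4 Conventions for the Event Indicator

**Ties with censoring.** The supplement of Li et al. uses $\delta_i=\mathbb I(T_i<C_i)$. If $\Pr(T=C\le H)=0$, the resulting curve agrees with (1) on $[0,H]$ almost surely.

If ties occur, this indicator requires that subjects censored at $s$ be left out of $R(s)$. Keeping them makes the estimator inconsistent: for $T\equiv H/2$ and $C$ uniform on $\{H/2,2H\}$, its value at $H$ would tend to $1/2$ rather than 0. When they are left out, Theorem 1 holds with $C>H$ in Assumption 2. In Lemma 1, take $m=\#\{i:c_i>t\}$ and split the product into $[0,c_j)$ and $[c_j,t]$. Every survival function and indicator evaluated at $c_j$ is then replaced by its left limit, taken to be 1 at time 0. The hypothesis of the lemma and (8) pass to left limits, so the rest of the proof is unchanged.

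**Truncation at the horizon.** The main text of Li et al. also discards events with $T_i\ge H$. On $[0,H]$ this is the same as replacing each such $T_i$ by $\infty$. The modified survival function equals $S(t\mid x')$ for $t<H$ and $\Pr(T\ge H\mid X=x')$ at $H$, and it inherits (3). Theorem 1 then gives the same limit for $G$, and the limit $\Pr(T\ge H\mid X=x)$ for $F$. This is the cure probability as they define it, and it equals $S(H\mid x)$ unless there is an atom at $H$.
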